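# Logarithmic Finite Size Shift of the Message Passing Threshold in CDMA and the Ising Linear Perceptron with Strongly Biased Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detector of Neirotti and Saad computes its effective noise level by assuming that the mean and variance of its local fields coincide. We ask whether this assumption corrects itself at finite size, and how it affects the first order transition line. We treat the quadratic-cost form of the algorithm, with Gaussian spreading codes of length $N$ and positive noise. For unbiased bits the line is displaced by at most a negative power of $N$. For strongly biased bits, in a range of noise levels, the critical load is lowered by $(\alpha_c+o(1))/\ln^2N$, with an explicit $\alpha_c$. Between the shifted and unshifted loads, density evolution predicts success, but the algorithm oscillates at high error for polynomially many steps. The same holds when the noise level is known, that is, for Bayes-optimal approximate message passing with its usual variance update.

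## I. Introduction

Message passing algorithms are usually assessed by density evolution, which is exact when the system size tends to infinity at a fixed number of iterations. Near a first order transition the number of iterations diverges, and the two limits compete. One expects power law corrections. For sparse codes on the erasure channel, for example, scaling theory gives a rounding of order $N^{-1/2}$ and a shift of order $N^{-2/3}$ [3].

Here we examine the detector of Neirotti and Saad [1,2], who reported both a diverging number of iterations and strong finite size effects. Their update is derived from the equality $E^t=F^t$ between the mean and variance of the local fields, known as the Nishimori condition. The algorithm never checks this equality, and a finite system violates it by about $N^{-1/2}$. We ask what becomes of the violation during the critical slowing down.

In Code Division Multiple Access (CDMA), $K$ users send bits $b_k=\pm1$ and the receiver observes
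$$y=Ab+\sigma_0n\in\mathbb R^N,\qquad A_{\mu k}=s_{\mu k}/\sqrt N. \tag{1}$$
We take the chips $s_{\mu k}$ and the noise variables $n_\mu$ to be independent standard Gaussians, with $\sigma_0>0$. The load is $\beta=K/N$. The bits are independent, with $P(b_k=\pm1)=e^{\pm\theta}/(2\cosh\theta)$ for a known $\theta\ge0$. Ref. [1] has $\theta=0$. Large $\theta$ is equivalent to on-off signalling with few active users.

After a rescaling of the outputs, Eq. (1) also describes an Ising linear perceptron with weights $b$, learned from $N$ noisy examples. We use the CDMA language for both problems.

Let $\beta_c$ be the load at which density evolution jumps. For unbiased bits we prove that the finite system makes its jump within $N^{-c}$ of $\beta_c$ (Theorem 1). Our main result, Theorem 2, applies in full when $\sigma_0^2=a/\theta$, with $3/4\le a<1$ and $\theta$ fixed and large enough. The jump then occurs at
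$$\beta_c-\frac{\alpha_c+o(1)}{\ln^2N},\qquad \alpha_c=\frac{8\pi^2\ln^2|\lambda_c|}{V(\tau_c)\,|f''(\tau_c)|}. \tag{2}$$
Here $f$ is the density evolution map, $\tau_c$ its marginal fixed point, $V$ the mean squared error, and $\lambda_c$ the factor by which one iteration multiplies a violation of the Nishimori condition. Both theorems concern runs of up to $N^c$ iterations, for some $c>0$.

## II. Message passing

Belief propagation on the dense CDMA graph reduces to an iteration of cost $O(K^2)$ [4], now called approximate message passing [5,6]. Its density evolution is proved for a fixed number of steps [7,8], for $o(\ln N/\ln\ln N)$ steps [9], and for polynomially many steps in several models [10–12]. These results do not cover the oscillating orbits met below.

The closest earlier work is by Caltagirone, Krzakala and Zdeborová [13], from whom we take the idea of linearising transversally to the Nishimori line. For their Gauss–Bernoulli prior they found the variance direction to be stable. They traced non-convergence to a non-zero mean of the matrix, triggered by fluctuations of order $N^{-1/2}$. Our matrix has zero mean, and we know of no earlier logarithmic shift of this threshold.

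**The algorithm.** In both $\mathbb R^K$ and $\mathbb R^N$ write $\langle u,u'\rangle=u\cdot u'/N$ and $|u|^2=\langle u,u\rangle$. Start from $m^0=(\tanh\theta)\mathbf 1$ and $z^0=y-Am^0$, and iterate
$$x^t=m^t+A^{\mathsf T}z^t,\qquad m^{t+1}=\eta_t(x^t),\qquad z^{t+1}=y-Am^{t+1}+\langle\mathbf 1,\eta_t'(x^t)\rangle z^t, \tag{3}$$
where $\eta_t(x)=\tanh(\theta+x/v_t)$ acts entrywise and
$$v_t=\hat\sigma^2+\beta-|m^t|^2. \tag{4}$$

All results hold for two choices of $\hat\sigma^2$. The blind choice is $\hat\sigma^2=|z^0|^2-\beta\,\mathrm{sech}^2\theta$. At $\theta=0$ it gives $v_t=|y|^2-|m^t|^2$, the rule of [1]. The informed choice $\hat\sigma^2=\sigma_0^2$ gives the Bayes-optimal rule of [4,6].

We follow the quantities
$$\tau_t=|z^t|^2,\qquad d_t=v_t-\tau_t,\qquad \mathcal E_t=|b-m^t|^2/\beta,\qquad D^t=|m^t-m^{t-1}|^2/\beta.$$
Thus $\mathcal E_t$ is the squared error per bit, and $D^t$ is the convergence measure of [1]. For comparison we also consider the *measured rule* $v_t=\tau_t$ [14] in place of (4).

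**Macroscopic equations.** For a single bit $b$ and a standard Gaussian $g$, put $x=b+\sqrt\tau g$ and $h=\theta+x/v$. The variables of [1] are $E=1/v$ and $F=\tau/v^2$, so the Nishimori line is $d=v-\tau=0$. With $S=\mathrm{sech}$, define $G(\tau,v)=(\tau^+,v^+)$ and $\Lambda$ by
$$\tau^+=\sigma_0^2+\beta\,\mathbb E(b-\tanh h)^2,\qquad v^+=\sigma_0^2+\beta\,\mathbb ES^2(h),\qquad \Lambda(\tau,v)=\beta v^{-2}\,\mathbb ES^4(h). \tag{5}$$

Write $[\chi]_F(x)=\mathbb E\chi(x+\sqrt Fg)$, $u=F-E$ and $W=e^{F/2-E}/(2\cosh\theta)$. Completing the square gives
$$\mathbb E\big[e^{-bh}\chi(b,h)\big]=W\sum_{b=\pm1}[\chi(b,\cdot)]_F(\theta-bu). \tag{6}$$
Since $S^2(h)-(b-\tanh h)^2=-2b\,e^{-bh}S'(h)$, it follows that
$$v^+-\tau^+=2\beta W\int_{-u}^{u}[S]_F''(\theta+x)\,dx. \tag{7}$$

The Nishimori line is therefore invariant. On it $E=F=\gamma:=1/\tau$, and (6) reads $\mathbb E\chi(h)=2W[\chi\cosh]_\gamma(\theta)$. The map reduces to
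$$f(\tau)=\sigma_0^2+\beta V(\tau),\qquad V=2W[S]_\gamma(\theta).$$
The heat equation and $S''=S-2S^3$ give
$$f'(\tau)=\Lambda(\tau,\tau)=\mathrm{const}\cdot\gamma^{3/2}e^{J(\gamma)},\qquad J(\gamma)=-\frac\gamma2+\ln\int S^3(h)\,e^{-(h-\theta)^2/2\gamma}dh. \tag{8}$$
The integrand is jointly log-concave in $(h,\gamma)$. Marginals of log-concave functions are log-concave [15], so $J$ is concave. Hence $f''$ changes sign at most once, from positive to negative.

Density evolution is the strictly decreasing orbit $\bar\tau_{t+1}=f(\bar\tau_t)$ started at $\bar\tau_0=f(\infty)=\sigma_0^2+\beta S^2(\theta)$.

Near the line, locally uniformly,
$$f(\tau)\le\tau^+\le f(\tau)+O(d^2),\qquad v^+-\tau^+=\lambda(\tau)d+O(d^2). \tag{9}$$
The first inequality holds for every $d$, and is strict for $d\ne0$, because the posterior mean is the unique minimiser of the squared error. By (7),
$$\lambda(\tau)=-4\beta W\gamma^2[S]_\gamma''(\theta)=4f'(\tau)-2\beta\gamma^2V(\tau). \tag{10}$$

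To bound $\lambda$, let $h$ have law $\mathcal N(\theta,\gamma)$. Integration by parts gives
$$0\le\mathbb E\big[S(h)(h-\theta-\gamma\tanh h)^2\big]=\gamma\,\mathbb ES+\gamma^2\,\mathbb E(4S-7S^3).$$
Multiplying by $2\beta W$ yields $2\lambda\le f'+\beta\gamma V$. At a fixed point, $\beta\gamma V=1-\sigma_0^2\gamma<1$. Also $[S]_\gamma''(0)=\gamma^{-1/2}\,\mathbb E[gS'(\sqrt\gamma g)]<0$. Therefore
$$\lambda<1\ \text{ at every fixed point with }f'\le1,\qquad \lambda>0\ \text{ everywhere if }\theta=0. \tag{11}$$

**Finite systems.** Fix $\theta$ and $\sigma_0$, and keep $\beta$ in a compact subset of $(0,\infty)$. Constants may depend on these data. Put $\Lambda_j=\Lambda(\tau_j,v_j)$, and let $\Gamma_t\ge1$ be the largest product of consecutive terms among $\Lambda_0,\dots,\Lambda_{t-1}$, the empty product included.

**Proposition 1.** *There are an absolute constant $\nu$ and random variables $\Xi\ge1$, bounded in probability, with the following property. If $\epsilon_t:=(\Xi(t+1)\Gamma_t)^\nu N^{-1/2}\le1$, then $\tau_s$ and $v_s$ lie in a fixed compact interval $I\subset(0,\infty)$ for $s\le t+1$, and*
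$$\|(\tau_{t+1},v_{t+1})-G(\tau_t,v_t)\|_\infty\le\epsilon_t,\qquad |\tau_t-\sigma_0^2-\beta\mathcal E_t|\le\epsilon_t,\qquad |\tau_0-\bar\tau_0|+|d_0|\le\epsilon_0. \tag{12}$$
*For the measured rule the same holds, with only the first component of $G$.*

*Proof.* We use Bolthausen's conditioning [7] in the form given by Li and Wei [10,11]. Step 3 separates one part of the error so that only products of the $\Lambda_j$ enter, and no single step needs to contract.

*Step 1: Gaussian representation.* Put $T=t+1$ and $e^s=b-m^s$. Let $(q_s)$ and $(r_s)$ be the Gram–Schmidt bases of $(e^s)$ and $(z^s)$, completed arbitrarily in degenerate cases. Reveal $b$ and $n$, and then $Aq_0,A^{\mathsf T}r_0,Aq_1,\dots$ in this order.

Each vector being multiplied is determined by the past, and the unexplored block of $A$ remains Gaussian. Completing each new projection by independent Gaussian components gives
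$$Aq_s=\psi_s+\sum_{j<s}\big(\langle\phi_j,q_s\rangle-\langle\psi_s,r_j\rangle\big)r_j,\qquad A^{\mathsf T}r_s=\phi_s+\sum_{j\le s}\big(\langle\psi_j,r_s\rangle-\langle\phi_s,q_j\rangle\big)q_j. \tag{13}$$
Here $\psi_0,\phi_0,\psi_1,\dots$ are standard Gaussian vectors, each independent of its past. In particular, $\langle\psi_s,r_j\rangle$ for $j<s$ and $\langle\phi_s,q_j\rangle$ for $j\le s$ are $\mathcal N(0,1/N)$.

Define $\Psi=\sum_{s\le T}\psi_s\langle q_s,\cdot\rangle$ and $\Phi=\sum_{s\le T}\phi_s\langle r_s,\cdot\rangle$. Let $\mathcal Q$ and $\mathcal R$ be the spans of these $q_s$ and $r_s$. For an error level $\epsilon$ specified below, the Gram matrix of $n,\psi_0,\dots,\psi_T$ is within $O(\epsilon)$ of the identity, and
$$A=\Psi+\Phi^*+O(\epsilon)\ \text{ on }\mathcal Q,\qquad A^{\mathsf T}=\Phi+\Psi^*+O(\epsilon)\ \text{ on }\mathcal R, \tag{14}$$
all in operator norm. Moreover, uniformly over bounded $u_1,u_2,u_3\in\mathcal R$,
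$$\frac1N\sum_k\chi\big(b_k,(\Phi u_1)_k,(\Phi u_2)_k,(\Phi u_3)_k\big)=\beta\,\mathbb E\chi(b,g_1,g_2,g_3)+O(\epsilon), \tag{15}$$
where the $g_i$ are centred Gaussians with covariances $\langle u_i,u_j\rangle$, independent of $b$. We need finitely many types of $\chi$. Each is a polynomial of degree at most four times factors $\eta,\eta',\eta''$ evaluated at $b+g_i$. The bound is uniform over their parameters $v\in I=[\sigma_0^2/2,\,2\sigma_0^2+4\sup\beta]$.

For (15) we use the following maximal inequality [16, Example 19.7 and Corollary 19.35]. Suppose a class of functions is indexed by a ball of fixed radius in $\mathbb R^L$, and is bounded by $M$ and $M$-Lipschitz in the index, for some function $M$. Then its empirical means over $K$ independent samples have expected uniform error at most $C\sqrt{L\,\mathbb EM^2/K}$.

Here $L=O(T)$ and $\mathbb EM^2$ is polynomial in $T$. The sum $\mathrm{Err}_T$ of all the errors above thus has mean at most $CT^{\nu_0}N^{-1/2}$, for an absolute $\nu_0$. The variable $\Xi_0=1+\sqrt N\sum_TT^{-\nu_0-2}\mathrm{Err}_T$ has bounded mean, and we take $\epsilon=\Xi_0T^{\nu_0+2}N^{-1/2}$.

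*Step 2: error recursion.* Set
$$\tilde x^s=b+\Phi z^s,\qquad \xi^s=x^s-\tilde x^s,\qquad \zeta^s=z^s-\sigma_0n-\Psi e^s.$$
Then $\zeta^0=0$, so $\tau_0-\bar\tau_0$ and $\hat\sigma^2-\sigma_0^2$ are $O(\epsilon)$. As long as $\tau_s,v_s\in I$, Eq. (14) gives
$$\xi^s=\Psi^*z^s-e^s+O(\epsilon)=\Psi^*\zeta^s+O(\epsilon), \tag{16}$$
$$\zeta^{s+1}=\Phi^*\big(b-\eta_s(x^s)\big)+\langle\mathbf 1,\eta_s'(x^s)\rangle z^s+O(\epsilon).$$

If $x^s$ is replaced by $\tilde x^s$, the last right side is $O(\epsilon)$, by (15) and integration by parts. The Taylor remainder of $\eta_s$ is at most $C|\xi^s_k|^{3/2}$ in each entry. Hölder's inequality and the fourth moment case of (15) therefore give, for $|\xi^s|\le1$,
$$\zeta^{s+1}=L_s\xi^s+O(\epsilon+|\xi^s|^{3/2}),\qquad L_s\xi=-\Phi^*\big(\eta_s'(\tilde x^s)\,\xi\big)+\langle\eta_s''(\tilde x^s),\xi\rangle z^s. \tag{17}$$

The bounded operator $L_s$ has two properties.

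(i) For a unit vector $u\in\mathcal R$ orthogonal to $z^s$, Eq. (15) gives $|\eta_s'(\tilde x^s)\,\Phi u|^2=\Lambda_s+O(\epsilon)$. Hence $L_s\xi=c(\xi)z^s+\xi'$, where $|c(\xi)|\le C|\xi|$ and $|\xi'|\le(\sqrt{\Lambda_s}+C\epsilon)|\xi|$.

(ii) For $j<s$, Eq. (15) and integration by parts give $L_se^{j+1}=w_{sj}z^j+O(\epsilon+|\xi^j|)$, because the terms in $\eta_s''$ cancel. Here $0\le w_{sj}=\beta\,\mathbb E\eta_s'\eta_j'\le\sqrt{\Lambda_s\Lambda_j}$. Likewise $L_se^0=O(\epsilon)$.

*Step 3: closing the bounds.* Write $\xi^s=\sum_{j<s}c_{s,j}e^j+\hat\xi^s$, with coefficients defined recursively by
$$c_{s+1,s}=c(\hat\xi^s),\qquad c_{s+1,j}=w_{sj}\,c_{s,j+1}\quad(j<s),\qquad c_{s,s}=0.$$
Let $Y$ be the largest value of $\sum_j|c_{s,j}|+|\hat\xi^s|$ so far. Apply $\Psi^*$ to (17), and use (i), (ii) and the identity $\Psi^*z^j=e^j+\xi^j+O(\epsilon)$ from (16). This gives
$$|\hat\xi^{s+1}|\le\sqrt{\Lambda_s}\,|\hat\xi^s|+C(\epsilon+Y^{3/2}).$$
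While $Y\le\epsilon^{2/3}$, we therefore have $|\hat\xi^{s+1}|\le CT\Gamma_T^{1/2}\epsilon$.

Each nonzero $c_{s+1,j}$ is some $c(\hat\xi^i)$ times a product of factors $w$. In that product the first indices are consecutive, and so are the second, so the product is at most $\Gamma_T$. Hence $Y\le CT^2\Gamma_T^{3/2}\epsilon$ after the next step too.

Now $\Gamma_T\le C\Gamma_t$. Take $\nu=\nu_0+8$, and let $\Xi$ be a large multiple of $\Xi_0$. Then $\epsilon_t\le1$ makes $\epsilon$ small and the bound on $Y$ smaller than $\epsilon^{2/3}$. Also $\tau_{s+1}=\sigma_0^2+|e^{s+1}|^2+O(Y+\epsilon)$, which keeps $\tau_{s+1}$ and $v_{s+1}$ in $I$. This closes the induction. Evaluating $|e^{t+1}|^2$ and $|m^{t+1}|^2$ by (15) gives (12). ∎

Let $\bar\Gamma_T$ and $\Pi_T$ be defined like $\Gamma_T$, from the sequences $f'(\bar\tau_j)$ and $\max(|\lambda(\bar\tau_j)|,\tfrac12)$ respectively.

**Corollary 2.** *If $((T+1)\bar\Gamma_T)^{\nu+3}\,\Pi_T=o(\sqrt N)$, then $\max_{t\le T}|\sigma_0^2+\beta\mathcal E_t-\bar\tau_t|\to0$ in probability. For the measured rule, $\Pi_T$ may be replaced by $1$.*

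*Proof.* Let $Y$ be the largest value of $|\tau_t-\bar\tau_t|+|d_t|$ so far. By (9) and (12),
$$|d_{t+1}|\le(|\lambda(\bar\tau_t)|+CY)|d_t|+2\epsilon_t,$$
$$|\tau_{t+1}-\bar\tau_{t+1}|\le(f'(\bar\tau_t)+CY)|\tau_t-\bar\tau_t|+C|d_t|+\epsilon_t.$$
While $(T+1)Y$ is below a small constant, the terms $CY$ at most double the bounds on the products, and $\Gamma_t\le2\bar\Gamma_T$. Hence $Y\le C(T+1)^2\bar\Gamma_T\Pi_T\max_t\epsilon_t$. This is $o(1/(T+1))$ in probability, which closes the induction. For the measured rule, $d_t=0$. ∎

We also need to know that the violation of the Nishimori condition is not accidentally small.

**Lemma 3.** *Let $\theta>0$, use rule (4), and let $\beta\to\beta_\infty>0$. For fixed $t$, $\sqrt N\,d_t$ converges in law to $\mathcal N(0,\Sigma_t^2)$. For each $i\ge0$ there is $c_i>0$ such that, with density evolution taken at $\beta_\infty$,*
$$\Sigma_t\ge c_i\prod_{j=i+1}^{t-1}|\lambda(\bar\tau_j)|\qquad\text{for all }t>i.$$

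*Proof.* By (13), the first $t$ steps are a function of the independent samples $X_k=(b_k,\phi_{0k},\dots,\phi_{tk})$ and $X'_\mu=(n_\mu,\psi_{0\mu},\dots,\psi_{t\mu})$. Every scalar in this computation is built from earlier scalars and from empirical means of smooth functions parametrised by them. These functions and their derivatives have polynomial growth.

Replace the empirical means by expectations, and call the result the population recursion. Step 2 above, with $\epsilon=0$, shows that it has $\xi^s=\zeta^s=0$. Thus $x^s-b$ is Gaussian and independent of $b$, with covariance $\langle z^j,z^s\rangle=\sigma_0^2+\langle e^j,e^s\rangle$. This remains true if some $\eta_s$ is translated.

In the unperturbed recursion, $\langle z^j,z^s\rangle=\bar\tau_s$ for $j\le s$. Indeed, if this holds up to $s$, then $x^j-x^s$ is independent of $(b,x^s)$. So $m^{s+1}=\mathbb E[b\mid x^0,\dots,x^s]$, whence $\langle e^j,e^{s+1}\rangle=|e^{s+1}|^2$. It follows that $d_s=0$ and $\langle\mathbf 1,e^s\rangle=0$. Since $\bar\tau_s$ decreases strictly and exceeds $\sigma_0^2$, both Gram matrices are nonsingular, and the Gram–Schmidt steps are smooth.

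Taylor expansion in the earlier scalars now gives
$$d_t=\frac1K\sum_k\chi(X_k)+\frac1N\sum_\mu\tilde\chi(X'_\mu)+o_P(N^{-1/2})$$
for centred, square integrable $\chi$ and $\tilde\chi$. This proves the Gaussian limit.

Next shift each $\phi_s$ by a constant $\kappa a_s$. By the same chain rule, the population value of $d_t$ has derivative $\dot d_t=\mathbb E[\chi(X)\sum_sa_s\phi_s]$ at $\kappa=0$. The Cauchy–Schwarz inequality gives
$$\Sigma_t^2\ge\frac{\dot d_t^{\,2}}{\beta_\infty\sum_sa_s^2}.$$

Because $\langle\mathbf 1,q_s\rangle=0$ at $\kappa=0$, the only first order effect of the shift in (13) is to add $\kappa a_s\mathbf 1$ to $A^{\mathsf T}r_s$. This adds the constant $\kappa\langle u,z^s\rangle$ to $x^s$, where $u=\sum_sa_sr_s$.

Choose $u$ in the span of $z^0,\dots,z^{i+1}$ with $\langle u,z^s\rangle=\delta_{si}$ for $s\le i+1$. For $s\ge i+1$ this inner product is a fixed multiple of $\bar\tau_s$, so it vanishes for all later $s$. To first order, then, only $\eta_i$ is translated. With $\gamma=1/\bar\tau_i$,
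$$\dot d_{i+1}=-2\beta\,\mathbb E[\eta_i\eta_i']=4\beta\gamma W[S]_\gamma'(\theta)\ne0.$$
Afterwards $\dot d_{j+1}=\lambda(\bar\tau_j)\dot d_j$ by (9). The vector $u$ does not depend on $t$, which proves the bound. ∎

## III. Analytical results

A point of the first order line is a *fold*: a pair $(\beta_c,\tau_c)$ at which
$$f(\tau_c)=\tau_c,\qquad f'(\tau_c)=1,\qquad f''(\tau_c)<0.$$
Since $f$ is convex and then concave, $\tau_c$ is the largest fixed point. There is exactly one other, the good solution $\tau_g<\tau_c$, and $f'(\tau_g)<1$. By (10),
$$\lambda_c:=\lambda(\tau_c)=4-2\gamma_c(1-\sigma_0^2\gamma_c),\qquad\gamma_c=1/\tau_c.$$

**Number of iterations.** Let $\omega=\beta_c-\beta\to0$. Let $U$ and $U_g$ be the intervals of small fixed radius $r$ around $\tau_c$ and $\tau_g$. Density evolution spends a bounded number of steps outside $U\cup U_g$. If $\omega\le0$, it remains in $U$ once it has entered. If $\omega>0$, it ends in $U_g$ after spending
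$$(1+o(1))\,\pi\sqrt{\frac{2}{\omega V(\tau_c)|f''(\tau_c)|}} \tag{18}$$
steps in $U$.

This is the classical passage time [17], and follows from two observations. The step length $\tau-f(\tau)$ equals $\omega V(\tau_c)+\frac12|f''(\tau_c)|(\tau-\tau_c)^2$ up to a factor $1+O(r)$. Over one step it changes by a factor $1+O(r+\omega)$. The number of steps is therefore the integral of its reciprocal, up to such factors. Shrinking $r$ changes the count by a bounded amount, which gives (18).

**Theorem 1.** *Consider either a fold with $\theta=0$ and rule (4), or any fold with the measured rule. There is an absolute $c>0$ such that, for $\beta\to\beta_c$ and $t=\lfloor N^c\rfloor$, in probability,*
$$\mathcal E_t\to V(\tau_g)\ \text{ if }\beta\le\beta_c-N^{-c},\qquad \mathcal E_t\to V(\tau_c)\ \text{ if }\beta\ge\beta_c.$$

*Proof.* For $\theta=0$, Eq. (11) gives $|\lambda|<1$ on $U\cup U_g$, so $\Pi_t\le C$.

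If $\omega\le0$, concavity gives $f'\le1$ along the orbit, and $\bar\Gamma_t=1$. If $\omega>0$, concavity near $U$ bounds $f'(\bar\tau_j)$ by the ratio of the next step length to the current one. These ratios telescope, and every step in $U$ has length at least $\omega/C$. Hence $\bar\Gamma_t\le C/\omega$.

Now apply Corollary 2 and (18), with $c=1/(8\nu+24)$. ∎

**Strongly biased bits.** By the *strongly biased regime* we mean that $a\in[3/4,1)$ is fixed, $\sigma_0^2=a/\theta$, and $\theta$ is large enough depending on $a$. In the next two lemmas, limits refer to $\theta\to\infty$, and $C$ does not depend on $\theta$.

Put $B=4\beta P(b=-1)$, $p=(1+\tanh h)/2$ and $\Delta=1/v-1/\tau$. Let $\mathbb E_-$ denote expectation given $b=-1$. The posterior odds of $b=+1$ given $x$ are $e^{-2\Delta x}p/(1-p)$. Hence (5) becomes
$$\tau^+=\sigma_0^2+B\,\mathbb E_-\big[p^2+p(1-p)e^{-2\Delta x}\big],\qquad v^+=\sigma_0^2+B\,\mathbb E_-\big[p(1-p)+p^2e^{-2\Delta x}\big]. \tag{19}$$
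In particular $f=\sigma_0^2+BH$, where $H(\tau)$ is the value of $\mathbb E_-p$ at $v=\tau$. Up to a factor tending to one, $H$ is the error divided by the prior variance.

**Lemma 4.** *In the strongly biased regime there is a fold with $\theta\tau_c>1$ and*
$$\theta\tau_c\to1,\qquad\theta B\to1-a,\qquad Z:=\frac{\theta-\gamma_c}{\sqrt\theta}\to\infty,\qquad H(\tau_c)\to1,\qquad H(\tau_g)\to0.$$
*At this load $\lambda(\tau_g)>-1$, and $\lambda\le-2$ on $[\tau_c,\tau_{\max}]$, where $\tau_{\max}=\sigma_0^2+B+\theta^{-2}$. Moreover,*
$$f'(\tau)\le(\tau_c/\tau)^{3/2}\exp\big(-(\gamma_c-1/\tau)/\sqrt\theta\,\big)\qquad(\tau\ge\tau_c). \tag{20}$$

*Proof.* Define the load by $1/B=\max_{\tau\ge1/\theta}H(\tau)/(\tau-\sigma_0^2)$. We have $H\le1$ and $H(1/\theta)=1/2$, while $H((1+\kappa)/\theta)\to1$ for each $\kappa>0$. So the maximum is asymptotic to $\theta/(1-a)$. It is attained at an interior point $\tau_c$ with $\theta\tau_c\to1$ and $H(\tau_c)\to1$. The last limit forces $Z\to\infty$. Maximality gives $f(\tau_c)=\tau_c$ and $f'(\tau_c)=1$.

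By (8), $2J'(\gamma)=\gamma^{-2}\,\widetilde{\mathbb E}(h-\theta)^2-1$, where $\widetilde{\mathbb E}$ refers to the density proportional to
$$S^3(h)\,e^{\theta\tau h-\tau h^2/2}. \tag{21}$$
On $[\tau_c,\tau_{\max}]$ we have $\theta\tau\to1$, so $\widetilde{\mathbb E}e^{|h|}\le C$. Hence
$$J'(\gamma_c)\ge\frac{\theta-C-\gamma_c}{\gamma_c}\ge\theta^{-1/2}.$$
This gives $f''(\tau_c)<0$, and concavity of $J$ gives (20).

On the same interval, (10) gives $\lambda\le4-2BH(\tau_c)/\tau_{\max}^2\to-\infty$. Finally, at $\tau=(1+a)/(2\theta)$ the function $H$ is exponentially small in $\theta$, so $f(\tau)<\tau$ and $\tau_g<\tau$. Therefore $H(\tau_g)\to0$ and $\lambda(\tau_g)\ge-2BH(\tau_g)/\sigma_0^4\to0$. ∎

Instability alone does not imply failure, since an orbit thrown off the line could return and pass at a second attempt. The next lemma excludes this. Work at the load of Lemma 4, and put
$$\mathcal A=\{\tau_c\le\tau\le\tau_{\max},\ \sigma_0^2\le v<\tau\},\qquad\mathcal A_\delta=\mathcal A\cap\{d\le-\delta\}.$$

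**Lemma 5.** *In the strongly biased regime, every $(\tau,v)\in\mathcal A$ satisfies*
$$\tau_c<\tau^+<v^+,\qquad\Lambda(\tau,v)\,\Lambda(\tau^+,v^+)<1.$$
*For all small $\delta>0$, the map $G\circ G$ sends the compact set $\mathcal A_\delta$ into its interior.*

*Proof. Step 1: a convexity bound.* For $j\ge1$,
$$[S^j]_F''(x)>0\qquad\text{if }x>\max(3,4\sqrt F). \tag{22}$$
To see this, average over the density proportional to $S^j(h)e^{-(h-x)^2/2F}$. The ratio $[S^j]_F''/[S^j]_F$ is the mean of $((h-x)^2-F)/F^2$, and also the mean of $j^2-j(j+1)S^2(h)$. If $\{h\le x/2\}$ has probability at least $1/4$, the first expression is positive. Otherwise the mean of $S^2$ is below $1/4+S^2(3/2)<1/2$, and the second is positive.

*Step 2: alternation.* On $\mathcal A$ we have $F\le2\theta$ and $0<u\le\theta/2$, because $a\ge3/4$. By (7) and (22), $v^+>\tau^+$. By (9), $\tau^+>f(\tau)\ge\tau_c$.

Now take any point with $\tau_c\le\tau<v$. There $F\le\theta$ and $0<-u\le1/(4\tau)\le\theta/4$. The same equations give $\sigma_0^2<v^+<\tau^+$ and $\tau^+>\tau_c$.

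At such a point $\Delta<0$. The first integrand in (19) is at most $1$ for $x\le0$, and at most $1+e^{-2\theta}e^{-2\Delta x}$ for $x>0$. Since $\mathbb E_-e^{-2\Delta x}=e^{2\Delta\tau/v}\le1$, we get
$$\tau^+\le\sigma_0^2+B(1+e^{-2\theta})<\tau_{\max}.$$

Thus $G\circ G$ maps $\mathcal A$ into its interior. Since $\lambda\le-2$, it at least doubles $|d|$ when $|d|\le\delta_0$, for some $\delta_0>0$. The image of the compact set $\mathcal A_{\delta_0}$ stays a positive distance from the line. This proves the claim about $\mathcal A_\delta$.

*Step 3: the overshoot.* On $\mathcal A$ we have $\Delta>0$. We claim that
$$v^+\ge\tau_c+B\min(\Delta,1). \tag{23}$$
At $\Delta=0$, $v^+=f(\tau)\ge\tau_c$. Differentiating (5) at fixed $\tau$ gives
$$\partial_\Delta v^+=B\,\mathbb E_-\big[-2x\tanh h\,\big(p(1-p)+p^2e^{-2\Delta x}\big)\big].$$
For $\Delta\le10$, uniformly, $x\to-1$ with all exponential moments, and $h\to+\infty$ in probability because $Z\to\infty$. The derivative is thus $(2e^{2\Delta}+o(1))B\ge B$, which proves (23) in this range.

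For $\Delta\ge10$, restrict (19) to the event $0\le g-\Delta\sqrt\tau\le1$. Its probability is at least $e^{-\Delta^2\tau-1}/\sqrt{2\pi}$. On it $h\ge0$, since $\theta v\ge v/\tau\ge1-\Delta\tau$. Also $-x\ge1-\Delta\tau-\sqrt\tau$, and $\Delta\tau\le1/3+o(1)$. Therefore
$$v^+-\sigma_0^2\ge\frac{B\,e^{\Delta/2}}{4e\sqrt{2\pi}}\ge2B.$$
As $\tau_c\le\sigma_0^2+B$, Eq. (23) follows.

*Step 4: the product.* At $(\tau^+,v^+)$ we have $F<E\le\gamma_c$, and $\theta\pm E\ge Z\sqrt\theta$. By (22) with $j=4$ and the heat equation, raising $F$ to $E$ increases $\mathbb ES^4(h)$. So $\Lambda(\tau^+,v^+)\le f'(v^+)$. Equations (20) and (23) then give
$$\Lambda(\tau^+,v^+)\le\frac{\tau_c}{v^+}\exp\Big(-\tfrac12(1-a)\sqrt\theta\,\min(\Delta,1)\Big).$$

If $\Delta\ge1$, use $\Lambda(\tau,v)\le v^+/v^2\le C\theta\,v^+/\tau_c$.

If $\Delta\le1$, use $|(\ln S)'|\le1$ to obtain
$$\Lambda(\tau,v)\le(1+\Delta\tau)^2f'(\tau)\,\widetilde{\mathbb E}\,e^{4\Delta\tau|h-\theta|}\le e^{C\Delta}.$$
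The last step is Jensen's inequality with the exponential moment bound for (21). In both cases the product is below one for large $\theta$. ∎

**Finite size effects.** When $\lambda_c<-1$, a violation of size $N^{-1/2}$ needs about
$$T_N=\frac{\ln N}{2\ln|\lambda_c|}$$
steps to become macroscopic. For $\omega\sim\alpha/\ln^2N$ with $\alpha>0$, the passage time (18) is asymptotic to $\sqrt{\alpha_c/\alpha}\;T_N$, with $\alpha_c$ as in (2). The shorter of the two times decides the outcome.

**Theorem 2.** *Use rule (4) at a fold with $\lambda_c<-1$. Keep $\theta$ and $\sigma_0$ fixed, and let $(\beta_c-\beta)\ln^2N\to\alpha\in\mathbb R$. There are $c,\delta>0$ for which the following statements hold with probability tending to one.*

*(a) If $\alpha>\alpha_c$ and $\lambda(\tau_g)>-1$, then $\mathcal E_t=V(\tau_g)+o(1)$ uniformly for $2T_N\le t\le N^c$.*

*(b) If $\alpha<\alpha_c$, then $|d_t|$ reaches $\delta$ before time $2T_N$, and $\mathcal E_t\ge V(\tau_c)-o(1)$ until it does.*

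*(c) If $\alpha<\alpha_c$ and the fold is that of Lemma 4, then for all $2T_N\le t\le N^c$,*
$$\mathcal E_t\ge V(\tau_c)+\delta,\qquad d_td_{t+1}\le-\delta,\qquad D^t\ge\delta.$$

*In the strongly biased regime all the hypotheses on $\lambda$ hold, so (a) and (c) place the transition at (2).*

*Proof of (a).* In $U$ we have $f'\le1+Cr$ and $|\lambda|\le|\lambda_c|+Cr$. In $U_g$ both are below one, by (11) and the hypothesis. The orbit spends $(\sqrt{\alpha_c/\alpha}+o(1))T_N$ steps in $U$.

For small $r$ it follows that $\bar\Gamma_T^{\nu+3}\Pi_T\le N^{1/2-\kappa}$ for all $T$, with some $\kappa>0$. Corollary 2 therefore applies up to $T=N^c$, where $c=\kappa/(2\nu+6)$. From time $2T_N$ on, $\bar\tau_t=\tau_g+o(1)$.

*Proof of (b).* Choose $\alpha'$ with $\max(\alpha,0)<\alpha'<\alpha_c$, and $\kappa\in(0,\frac12)$ with $1+\kappa<\sqrt{\alpha_c/\alpha'}$. Put $T=\lfloor(1+\kappa)T_N\rfloor$. Let $\ell=|\lambda_c|-Cr$ and $\mu=(1+Cr)^{2\nu}$, with $C$ large. Take $r$ so small that
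$$\mu<\ell,\qquad\ell^{\,T}\gg\sqrt N,\qquad\mu^T\le N^{1/8}.$$
Then take $\delta$ small compared with $r$, and let $t_*$ be the first time at which $|d_t|\ge\delta$.

For a large fixed $t_1$, Corollary 2 and its proof give $\tau_{t_1}\in U$ and $t_*>t_1$ with probability tending to one. We claim that for $t_1\le t\le\min(t_*,T)$,
$$\tau_c-o(1)\le\tau_t\le\tau_c+r,\qquad\epsilon_t\le\Xi'\mu^tN^{-1/2}\le N^{-1/3}, \tag{24}$$
where $\Xi'$ is bounded in probability. The three bounds propagate together by induction:

- The earlier steps have $\Lambda_j\le1+Cr$ for $j\ge t_1$. This bounds $\epsilon_t$.
- By (9), $\tau_{t+1}\le f(\tau_c+r)+C\delta^2+o(1)\le\tau_c+r$.
- Again by (9), $\tau_{t+1}\ge f(\tau_t)-N^{-1/3}$. By monotonicity, $\tau_t$ dominates density evolution at the load $\beta_c-\alpha'/\ln^2N$. By (18), that orbit is still above $\tau_c-o(1)$ at time $T$.

Before $\min(t_*,T)$ we also have $|d_{t+1}|\ge\ell|d_t|-2\epsilon_t$. For fixed $t_2\ge t_1$ this gives
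$$\sqrt N\,|d_t|\ge\ell^{\,t-t_2}\Big(\sqrt N\,|d_{t_2}|-\frac{2\Xi'\mu^{t_2}}{\ell-\mu}\Big).$$

By (11), $\lambda_c<-1$ forces $\theta>0$. Lemma 3 with $i=t_1$ then gives $\Sigma_{t_2}\ge c'\ell^{t_2}$, with $c'>0$ independent of $t_2$. Since $\ell>\mu$, the bracket exceeds one with probability tending to one, as first $N\to\infty$ and then $t_2\to\infty$. As $\ell^{\,T}\gg\sqrt N$, we conclude that $t_*\le T$. Equations (12) and (24) give the bound on $\mathcal E_t$.

*Proof of (c).* By (9) and (12), $|d_{t_*-1}|\ge\delta/C$ and $|d_{t_*}|\le C\delta$. The strict inequality in (9) holds with a uniform margin on compact sets off the line. Together with (24), it shows that $\tau_{t_*}$ and $\tau_{t_*+1}$ exceed $\tau_c$.

Since $\lambda\le-2$, one of $d_{t_*}$ and $d_{t_*+1}$ is at most $-\delta$. Both states are within $O(r)$ of $(\tau_c,\tau_c)$, so for small $r$ one of them lies in $\mathcal A_\delta$.

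By compactness, the conclusions of Lemma 5 hold on $\mathcal A_\delta$ with a positive margin. They therefore survive small errors in each step and a small change of $\beta$. As long as $\epsilon_t$ stays small, the state returns to $\mathcal A_\delta$ every second step, and each pair of steps has $\Lambda_t\Lambda_{t+1}\le1$. Hence
$$\Gamma_t^\nu\le C\,\Gamma_{t_*}^\nu\le CN^{1/8}.$$
This in turn gives $\epsilon_t\le C\,\Xi^\nu N^{-1/4}$ for $t\le N^{1/(8\nu)}+1$, which closes the induction.

Throughout this period $d_t$ alternates in sign, and both $|d_t|$ and $\tau_t-\tau_c$ are bounded below. The bound on $\mathcal E_t$ follows from (12). Finally, $d_t=\beta-|m^t|^2-|b-m^t|^2+o(1)$, and the main term is Lipschitz in $m^t$. The alternation therefore bounds $D^t$ below. Decreasing $\delta$ completes the proof. ∎

## IV. Conclusions

For unbiased bits, the condition $E^t=F^t$ underlying the detector of [1] corrects itself along the whole first order line. In the strongly biased regime it does not, and the critical load approaches its limit only as $1/\ln^2N$. By Lemma 4, the two sides of the shifted transition differ greatly: almost all of the prior variance is removed on one side, and almost none on the other.

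The shift is not caused by ignorance of the noise level, since the blind and informed rules have the same constant $\alpha_c$. It is caused by computing the field variance from the messages. Measuring it from the residual removes the logarithmic shift (Theorem 1).

Equation (2) resembles the $\pi^2/\ln^2N$ correction found by Brunet and Derrida for the speed of a front with a cutoff [18]. Here it arises from matching the passage time through a fold to the growth time of a transverse fluctuation.

The proofs use Gaussian chips and the form (3) of the algorithm. They give no explicit value for the required bias and do not describe the small systems simulated in [1]. Whether the trapping of Theorem 2(c) occurs at every fold with $\lambda_c<-1$ remains open.

## References

1. J. P. Neirotti and D. Saad, arXiv:cond-mat/0509763.
2. J. P. Neirotti and D. Saad, arXiv:cond-mat/0503070.
3. A. Amraoui, A. Montanari, T. Richardson and R. Urbanke, arXiv:cs/0406050.
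4. Y. Kabashima, J. Phys. A **36**, 11111 (2003).
5. D. L. Donoho, A. Maleki and A. Montanari, Proc. Natl. Acad. Sci. USA **106**, 18914 (2009).
6. F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, J. Stat. Mech. P08009 (2012).
7. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
8. M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).
9. C. Rush and R. Venkataramanan, arXiv:1606.01800.
10. G. Li and Y. Wei, arXiv:2208.03313.
11. G. Li and Y. Wei, arXiv:2401.03923.
12. Y. Chen, Y. Shen and X. Xu, arXiv:2608.01654.
13. F. Caltagirone, F. Krzakala and L. Zdeborová, arXiv:1401.6384.
14. A. Montanari, arXiv:1011.4328.
15. A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
16. A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).
17. Y. Pomeau and P. Manneville, Commun. Math. Phys. **74**, 189 (1980).
18. É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997).
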